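# DILUTED CERTIFICATES: TIGHT GUARANTEES FOR CHOOSING AND ORDERING CERTIFIERS UNDER A PER-REQUEST CAP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A verified cascade calls cheap models, the certifiers, until a checker accepts an answer. If none is accepted, a large model receives what is left of the request's budget. The admission theorem of certificate stopping (Anonymous, 2027) decides whether one more certifier lowers the expected cost, for arbitrary request-dependent costs and arbitrary dependence between certifiers. It leaves the choice and order of the whole list open.

We choose and order the whole list in the same generality, provided its caps total at most a constant multiple of the budget. One polynomial-time algorithm handles cost, accuracy and every other monotone objective. Up to arbitrarily small slack, it matches the best *diluted* list, in which low-cap certifiers are bought in fractional amounts and an amount $y$ delivers an available certificate with probability $1-e^{-y}$. Conversely, every instance on which dilution loses value yields an NP-hardness result with the same loss.

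Two explicit thresholds follow. When all listed caps fit the budget together, the optimal factor is $1-1/e$, both for unspent budget and, with an arbitrarily small budget margin, for accuracy. When caps may be overbooked and the best list uses a fraction $\gamma$ of the budget, the least fraction that can be guaranteed in polynomial time, unless NP = RP, is
$$\Phi(\gamma)=1-\max_{r\ge1}\,(1-e^{-r})(1-r\gamma).$$
Both thresholds hold up to an arbitrarily small additive error.

## 1 INTRODUCTION

A language model is billed for the tokens it produces, so the cost of a call depends on the request. That cost is related to whether the answer is right, and to the costs and answers of other models on the same request. Under a per-request cap these relations also affect accuracy, because a few long failures can leave too little budget for the call that would have succeeded.

**Admitting one certifier.** Anonymous (2027), hereafter *the source*, studies this situation without restricting costs or dependence. Its Theorem 1 computes the cost of a one-certifier policy, and its Theorem 4 decides whether adding one certifier lowers cost. For whole lists, its Theorem 9 assumes constant costs and independent acceptances. Its Theorem 16 rules out a factor above $1-1/e$, and no algorithm is given that reaches this factor in the general model.

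**Ordering many.** With constant costs, arbitrary dependence is well understood. The optimal factor is $1-1/e$ for coverage within a budget (Feige, 1998; Khuller et al., 1999), and $4$ for the expected cost of the first success (Feige et al., 2004; Munagala et al., 2005; Bansal et al., 2025). These analyses use a clock shared by all requests: a prefix of the list costs the same whichever request runs through it.

**The remaining problem.** With request-dependent costs, every request has its own clock, and the list being chosen sets the speed of each. A call can help one request and exhaust the budget of another. We know of no earlier approximation guarantee for choosing and ordering a list under a hard cap in this model.

**Our approach.** We approximate all the clocks at once by a constant number of representative certifiers. For fixed representatives, choosing the list reduces to a concave program. Rounding its solution reproduces the acceptance probabilities of a diluted list exactly and barely disturbs the clocks. For the converse, we replace certifiers by hard coverage instances, which force every efficient algorithm to work with diluted certifiers.

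**Contributions.**

1) *From one admission to the whole list.* Theorem 1 computes a list that competes with every sufficiently fine diluted list, for any monotone objective and any joint distribution of costs and verdicts. Corollary 2 attains the factor $1-1/e$ in the source's full cost model, including truncation of the large model.

2) *A matching limit for every objective.* Theorem 3 turns any gap between ordinary and diluted lists into NP-hardness. Corollary 4 then locates the approximation threshold of every class of instances closed under the reduction.

3) *The exact cost curve.* Theorem 5 evaluates the threshold for expected cost as $\Phi$. Since $\Phi(\gamma)\sim\gamma\ln(1/\gamma)$ as $\gamma\to0$, no constant can replace the classical factor $4$ in this model.

**Scope.** The results concern fixed lists and exact verifiers, and errors are additive. The running time is polynomial when the precision and the ratio of total caps to budget are fixed. Proposition 6 shows that a bound on this ratio is necessary.

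## 2 ORDERING CERTIFIERS UNDER A PER-REQUEST BUDGET

**Definition 1 (Setting).** An instance has the following parts, with rational data.

1) *Requests.* The request $X$ is drawn from an explicitly given finite distribution, such as a log. Request $x$ has budget $B(x)>0$. All costs on $x$ are measured in units of $B(x)$.

2) *Certifiers.* There are $m$ certifiers. Certifier $a$ has a verdict $v_a(x)\in\{0,1\}$, a *share* $s_a>0$ and a realized cost $c_a(x)\in[0,s_a]$. The share is the largest fraction of a budget that its cap occupies, $\max_x C_a(x)/B(x)$ in the source's notation. Nothing else is assumed about $v_a$ or $c_a$.

3) *Large model.* Its untruncated answer has cost $p(x)\in[0,1]$ and correctness $u(x)\in\{0,1\}$.

4) *Lists.* A list $\sigma$ is a sequence of distinct certifiers. Its *load* is the sum of their shares, and $\bar z_\sigma(x)$ is the sum of their costs on $x$. The *spend* $z_\sigma(x)$ is the sum of the costs up to and including the first accepting certifier, or $\bar z_\sigma(x)$ if none accepts.

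5) *Objective.* Each request has nonincreasing functions $g_x\ge h_x\ge0$ on $[0,\infty)$ that vanish on $(1,\infty)$ and can be evaluated exactly in polynomial time. We write $w_x\triangleq g_x(0)$ and normalize so that $\mathbb E[w_X]\le1$.

6) *Value.* With *margin* $\eta\ge0$, the payoff $J_x^\eta(\sigma)$ is $g_x(z_\sigma(x)+\eta)$ if some listed certifier accepts, and $h_x(z_\sigma(x)+\eta)$ otherwise. Put $J^\eta\triangleq\mathbb E[J^\eta_X]$ and $J\triangleq J^0$. Let $\mathrm{OPT}_K$ be the largest $J(\sigma)$ over lists of load at most $K$. □

**The rule.** The certifiers run in order until one is accepted, and the large model runs if none is. A call is cut off when the budget is exhausted, and a cut-off answer scores zero. Thus no request exceeds its cap. A spend above $1$ records that the budget ran out.

The source instead skips a certifier whose cap does not fit. For load at most $1$ every cap fits, and the two rules are identical. For larger loads, suppose every share is at most $s$. The first skip then occurs at a spend above $1-s$, so the skipping rule has accuracy or savings (defined next) at least $J^s(\sigma)$. Applying our algorithm to $g_x(\cdot+s)$ and $h_x(\cdot+s)$ transfers its guarantees to that rule with an additional margin $s$.

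**Accuracy and cost.** *Accuracy* is the objective
$$g_x(z)=\mathbf 1\{z\le1\},\qquad h_x(z)=u(x)\,\mathbf 1\{z+p(x)\le1\}.$$
*Savings* is the objective
$$g_x(z)=w_x(1-z)_+,\qquad h_x(z)=w_x(1-z-p(x))_+,\qquad w_x=B(x)/\mathbb E[B(X)].$$
Its value is $1-\gamma(\sigma)$, where the *usage* $\gamma(\sigma)$ is expected cost divided by expected budget. The source's cost ratio is $\Gamma=\Lambda\gamma$, where $\Lambda\triangleq\mathbb E[B(X)]/\mathbb E[B(X)p(X)]$ does not depend on the list. For savings $J^\eta\ge J-\eta$, so margins can be absorbed into the additive error. Every convex combination of accuracy and savings is also an objective.

**Why admission is not enough.** Take $N\ge3$ equally likely requests with $B\equiv1$ and $p\equiv1/2$, and let certifier $j$ accept only request $j$. Certifier $1$ costs $1/N$ everywhere. Certifier $j\ge2$ costs $1/2$ on requests $i<j$ and nothing elsewhere.

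Alone, certifier $1$ gives expected cost $\frac12+\frac1{2N}$, and certifier $j\ge2$ gives $\frac12+\frac{j-2}{2N}$. No certifier passes the admission test, so repeated admission stays at cost ratio $1$. The list $(1,\dots,N)$ has cost ratio $2/N$.

**Definition 2 (Diluted lists).** A *diluted call* $(a,y)$, with *intensity* $y>0$, has load $ys_a$. On request $x$ it lasts $y$ time units, spends at rate $c_a(x)$, and produces acceptances as an independent Poisson process of rate $v_a(x)$.

A *diluted list* $\varphi$ is a finite sequence of ordinary (*whole*) calls and diluted calls, with repetitions allowed. It stops at its first acceptance. The quantities $J_x^\eta(\varphi)$ and $J^\eta(\varphi)$ are the expected payoffs of Definition 1.

The diluted list is *$(K,L,\delta)$-fine* if:

- its load is at most $K$;
- it has at most $L$ whole calls;
- every certifier in a diluted call has $s_a\le\delta\min\{1,\rho\}$, where $\rho$ is $K$ minus the load of the whole calls. □

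Diluted calls cannot be executed. The next theorem shows that an ordinary list of nearly the same value can be found. Fixed parameters are taken to be rational throughout.

**Theorem 1 (Ordering under a shared budget).** *Fix $K\ge1$, an integer $L\ge0$, $\varepsilon,\eta\in(0,1)$ and $0<\delta\le\varepsilon^3\eta^2/1200$. A randomized algorithm returns a list $\hat\sigma$, always of load at most $K$, such that*
$$\mathbb E[J(\hat\sigma)]\ \ge\ J^\eta(\varphi)-\varepsilon\qquad\text{for every $(K,L,\delta)$-fine diluted list }\varphi.$$
*Its running time is $(2m+1)^{O(L+K/\delta)}$ times a polynomial in the input size. In addition, $J(\hat\sigma)\ge J(\sigma)$ for every list $\sigma$ of load at most $K$ with at most $L$ certifiers.*

*Proof.* See Appendices A and B.1–B.3. □

The last sentence covers the choice between one certifier and none, which is the comparison made by the admission theorem. To compare with lists of any length, let $J_r^\eta(\sigma)$ be the value of $\sigma$ when each spend $z$ is replaced by $rz+\eta$. Let
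$$H_r^\eta(\sigma)\triangleq\mathbb E\big[h_X(r\bar z_\sigma(X)+\eta)\big]$$
be the corresponding value when every answer is rejected.

**Corollary 2 (Guarantee against every list).** *Fix $K,r\ge1$ and $\varepsilon,\eta\in(0,1)$. A randomized polynomial-time algorithm returns a list $\hat\sigma$ of load at most $rK$ such that, for every list $\sigma$ of load at most $K$,*
$$\mathbb E[J(\hat\sigma)]\ \ge\ (1-e^{-r})\,J_r^\eta(\sigma)+e^{-r}H_r^\eta(\sigma)-\varepsilon.$$
*For fixed $r,\varepsilon,\eta$, the exponent of $m$ in the running time is $O(K)$.*

*Proof.* See Appendix B.4. □

At $K=r=1$ both lists run under the source's rule unchanged. Up to the margin and $\varepsilon$, the computed list is as good as the best list served by a verifier that is switched off on a random $1/e$ fraction of requests. In particular, it attains a $1-1/e$ fraction of the best accuracy or savings. In the terms of the source's cost identity,
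$$\mathbb E[\Gamma(\hat\sigma)]\le(1-1/e)\,\Gamma(\sigma)+\frac1e\Big(1+\sum_{a\in\sigma}\alpha_a\Big)+(\varepsilon+\eta)\Lambda,$$
where $\alpha_a$ is the average cost of $a$ relative to that of the large model.

## 3 THE LIMIT OF EFFICIENT ORDERING

The loss from dilution is unavoidable. We show this by splitting certifiers into pieces that are hard to reassemble.

**Definition 3 (Lift).** Let $I$ be an instance and $\mathcal D$ a subset of its certifiers. Given a family $\mathcal F$ of subsets of a finite set $U$ and a positive integer $k$, the *lift* of $(I,\mathcal D)$ is the following instance.

1) Requests are pairs $(x,\omega)$, with $\omega$ uniform on $U^{\mathcal D}$ and independent of $x$.

2) The budget, the large model, the objective and the certifiers outside $\mathcal D$ behave on $(x,\omega)$ as they do on $x$.

3) Each $a\in\mathcal D$ is replaced by certifiers $a_S$, one for each $S\in\mathcal F$. Certifier $a_S$ has share $s_a/k$, cost $c_a(x)/k$ and verdict $v_a(x)\mathbf 1\{\omega_a\in S\}$. □

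Let $F_K^\eta(I,\mathcal D)$ be the supremum of $J^\eta(\varphi)$ over diluted lists of load at most $K$ that call members of $\mathcal D$ only diluted and all other certifiers only whole. Write $F_K\triangleq F_K^0$.

**Theorem 3 (Every dilution gap is hard).** *Fix $I$, $\mathcal D$ and $\varepsilon>0$. There is a polynomial-time map from Boolean formulas to lifts $I'$ of $(I,\mathcal D)$ such that, simultaneously for all $K\in(0,\infty]$:*

- *if the formula is satisfiable, then $\mathrm{OPT}_K(I')\ge\mathrm{OPT}_K(I)$;*
- *if it is unsatisfiable, then $\mathrm{OPT}_K(I')\le F_K(I,\mathcal D)+\varepsilon$.*

*The parameter $k$ of the lift can be required to exceed any given constant.*

*Proof.* See Appendix C.1. □

For example, take one request with $u=0$ and $p=1$, and one accepting certifier of share $1$ and cost $0$, which forms $\mathcal D$. For both accuracy and savings, $\mathrm{OPT}_1=1$ and $F_1=1-1/e$. This recovers the limit in the source's Theorem 16 and shows that the factor in Corollary 2 is optimal.

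More generally, let $\mathcal C$ be a class of instances closed under lifts. Examples are the instances with constant costs, and those in which each certifier's cost varies by at most a given factor. Fix $K_0$ and $v$ such that some member of $\mathcal C$ has $\mathrm{OPT}_{K_0}\ge v$, and put
$$V^\eta(K)\triangleq\inf\big\{F_K^\eta(I,\mathcal D):\ I\in\mathcal C,\ \mathrm{OPT}_{K_0}(I)\ge v,\ \mathcal D\text{ arbitrary}\big\}.$$

**Corollary 4 (The threshold of a class).** *Fix $K\ge1$ and $\varepsilon,\eta\in(0,1)$. Consider randomized polynomial-time algorithms that receive $I\in\mathcal C$ with $\mathrm{OPT}_{K_0}(I)\ge v$ and return a list of load at most $K$. Expected value $V^\eta(K-\eta)-\varepsilon$ can be guaranteed. Expected value $V^0(K)+\varepsilon$ cannot, unless $\mathrm{NP}=\mathrm{RP}$.*

*For savings, $V^0(K)$ is therefore the exact threshold at every continuity point of the monotone function $V^0$, and hence for all but countably many $K$.*

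*Proof.* See Appendix C.2. □

## 4 THE COST CURVE

The admission theorem concerns expected cost. For that objective the threshold has a closed form once the load may be an arbitrary constant. For $\gamma\in(0,1)$ let
$$\Phi(\gamma)\triangleq1-\max_{r\ge1}\,(1-e^{-r})(1-r\gamma).$$
The product has derivative $e^{-r}\big(1-\gamma(e^r+r-1)\big)$. Hence
$$\Phi(\gamma)=\begin{cases}(1+r-e^{-r})\,\gamma,\quad\text{where } e^r+r-1=1/\gamma, & \gamma\le1/e,\\[2pt] 1-(1-1/e)(1-\gamma), & \gamma\ge1/e.\end{cases}$$

**Theorem 5 (Tight cost curve).** *Fix $\gamma\in(0,1)$ and $\varepsilon>0$, and let $r$ attain the maximum defining $\Phi(\gamma)$.*

*(i) Fix $K\ge1$. If some list of load at most $K$ has usage at most $\gamma$, a randomized polynomial-time algorithm finds a list of load at most $rK$ with expected usage at most $\Phi(\gamma)+\varepsilon$.*

*(ii) For some constant $K$, it is NP-hard to distinguish instances in which a list of load at most $K$ has usage at most $\gamma$ from instances in which every list, of any load, has usage at least $\Phi(\gamma)-\varepsilon$. This holds with $p\equiv1$, so that usage equals the cost ratio. It also holds with equal and arbitrarily small shares, under either rule of Section 2.*

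*Proof.* See Appendix C.3. □

| Usage $\gamma$ of the best list | 0.01 | 0.05 | 0.10 | 0.20 | 0.50 |
|---|---|---|---|---|---|
| Threshold $\Phi(\gamma)$ | 0.056 | 0.192 | 0.306 | 0.456 | 0.684 |

The upper bound runs every low-cap certifier of the best list at the same intensity $r$. The lower bound must exclude all nonuniform and interleaved schedules, and it does so with a potential function.

**What cannot be removed.** The load bound and the margin are both needed.

**Proposition 6 (Load and margin).** *Take accuracy as the objective.*

*(i) There is $\varepsilon>0$ such that, when $K$ is part of the input, the guarantee of Corollary 2 with $r=1$ and $\eta=1/2$ cannot be met in polynomial time unless $\mathrm{NP}=\mathrm{RP}$. Under randomized Gap-ETH, it cannot be met in time $2^{o(K)}$ times a polynomial.*

*(ii) With $\eta=0$ and $\varepsilon=0.19$, the conclusion of Theorem 1 fails for every $\delta\in(0,1)$, whatever the running time.*

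*Proof.* See Appendix C.4. □

## 5 RELATED WORK

**Cascades and covering.** Kasa et al. (2026) apply the factor-$4$ greedy order to correlated language models with unit costs. Liu et al. (2026) optimize against the worst dependence consistent with given success rates, at constant prices. Bansal et al. (2025) reach the factor $4$ for Pandora's problem with correlated values and deterministic opening costs. Asadpour et al. (2020) and Zhang et al. (2022) allow different users different budgets, while an item takes the same space for every user. In the portfolios of Streeter & Golovin (2008), the time to success depends on the instance, but a failed action is charged its full duration. Stochastic knapsack allows random sizes, even correlated with the item's own reward, and assumes independence between items (Dean et al., 2008; Gupta et al., 2011).

**Borrowed ideas.** The law $1-e^{-y}$ is the exponential detection function of search theory (Koopman, 1957). Dughmi et al. (2011) use it to make the value of a rounding concave, and Bansal et al. (2025) use Poisson rounding for ordering. Enumerating sparse samples of an unknown solution goes back to Althöfer (1994) and Lipton et al. (2003), and Barman (2015) combines it with convex programming. Guessing the largest items is a standard knapsack device.

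Our reduction rests on Feige's (1998) coverage instances, in the form stated by Ezra et al. (2024). Feige et al. (2004) already combine copies of such instances to prove hardness of ordering. The conversion of every gap into hardness follows the pattern of Raghavendra (2008) and Vondrák (2013). Barman et al. (2021) obtain tight Poisson ratios for concave coverage objectives.

## 6 LIMITATIONS AND CONCLUSION

**Limitations.** The exponent in Theorem 1 is large, so the theorem settles approximability and is not a practical procedure. We report no experiments. The additive error means that the classical multiplicative guarantees remain stronger for constant costs when the optimum is very small. We do not compete with policies that choose the next certifier from observed costs or answers. For load above $1$, the transfer to the source's skipping rule costs a margin equal to the largest share.

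**Conclusion.** A whole list can be chosen and ordered with the freedom in costs and dependence that the admission theorem allows for one certifier. At bounded load and up to small slack, efficient algorithms attain the diluted value and cannot guarantee more. This gives the factor $1-1/e$ for lists that fit the budget and the curve $\Phi$ for expected cost.

## A DEFINITIONS AND THE ALGORITHM

### A.1 Two facts about payoffs

Suppose a run has stages $1,\dots,T$. It pays $G_j$ if its first acceptance falls in stage $j$, and $G_{T+1}$ if there is no acceptance. Let $P_j$ be the probability of no acceptance in the first $j$ stages, with $P_0=1$. Summation by parts gives the expected payoff as
$$\sum_{j=1}^T(P_{j-1}-P_j)G_j+P_TG_{T+1}=G_1-\sum_{j=1}^TP_j\,(G_j-G_{j+1}).\tag{1}$$

**Lemma 7 (Thinning).** *Each of the following operations lowers the expected value $J^\eta$ of a diluted list by at most $\xi$:*

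*(a) multiplying all intensities by $1-\xi$;*

*(b) deleting a random set of calls that contains each call with probability at most $\xi$.*

*Proof.* Fix a request and generate the acceptances of all calls in advance. In (a), keep each Poisson point with probability $1-\xi$ and compress time within each diluted call by the factor $1-\xi$. The result has the law of the new list. In (b), remove the deleted calls together with their acceptances.

In both cases no acceptance is created and no spend increases. If the original run has no acceptance, its payoff does not fall. Otherwise its first acceptance survives with probability at least $1-\xi$, and on that event the payoff does not fall. Payoffs are nonnegative and $J^\eta\le1$, so the loss is at most $\xi$. □

### A.2 Sketches and their concave programs

Put $\theta\triangleq\eta/4$ and $\xi\triangleq\varepsilon/4$. Note that $\delta\le\theta\le1$.

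A *sketch* is a word of length $T\le2L+1+K/\delta$ over $2m+1$ letters: $\mathrm{whole}(a)$ and $\mathrm{block}(a)$ for each certifier $a$, and $\mathrm{block}(\varnothing)$. Its positions are called *stages*. Let $\rho$ be $K$ minus the total share of its whole stages. We discard sketches with $\rho<0$. Call $a$ *small* if $s_a\le\delta\min\{1,\rho\}$.

The sketch predicts the cost of stage $j$ on request $x$ as
$$d_j(x)\triangleq\begin{cases}c_a(x)&\text{for }\mathrm{whole}(a),\\ \delta\,c_a(x)/s_a&\text{for }\mathrm{block}(a),\\ 0&\text{for }\mathrm{block}(\varnothing),\end{cases}\qquad Z_j(x)\triangleq\sum_{i\le j}d_i(x).$$

The program has a variable $y_{ja}\ge0$ for every block stage $j$ and small certifier $a$, subject to
$$\sum_{j,a}y_{ja}s_a\le(1-\xi)\rho.\tag{2}$$
Given $y$, define the following quantities for each request $x$. We suppress $x$ where it is fixed.

- The cost $\mu_j$ of stage $j$ is $d_j$ for a whole stage and $\sum_a y_{ja}c_a(x)$ for a block stage. Put $z_j\triangleq\sum_{i\le j}\mu_i$, with $z_0=Z_0=0$.
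- The survival probability $P_j$ is $0$ if a whole stage $i\le j$ accepts $x$. Otherwise $P_j\triangleq\exp\big(-\sum_{i\le j}\sum_a y_{ia}v_a(x)\big)$, with $i$ ranging over block stages.
- The predicted payoffs are $G_j\triangleq g_x(Z_j+2\theta)$ for $1\le j\le T$ and $G_{T+1}\triangleq h_x(Z_T+2\theta)$.
- The *excess* is $D_x(y)\triangleq\max\{z_j-Z_j:\ 0\le j\le T,\ Z_j\le1\}$. It is nonnegative because $j=0$ is included.

Let $A_x(y)\in[0,w_x]$ be expression (1) with these $P_j$ and $G_j$. The program maximizes
$$Q(y)\triangleq\mathbb E[Q_X(y)],\qquad Q_x(y)\triangleq A_x(y)-w_x\,D_x(y)^2/\theta^2.\tag{3}$$

The numbers $G_j$ do not depend on $y$ and are nonincreasing in $j$. Each $P_j$ is convex in $y$. So $A_x$ is concave by (1). The excess is a nonnegative maximum of affine functions over an index set that does not depend on $y$, so its square is convex. Hence $Q$ is concave.

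### A.3 The algorithm

**Algorithm 1.** For every sketch:

1. Maximize (3) subject to (2), to additive error $\xi/2$.
2. Replace each whole stage by its certifier. Replace each block stage $j$ by a random set of small certifiers, in any order, that includes $a$ with probability $1-e^{-y_{ja}}$. All choices are independent.
3. Keep only the first occurrence of each certifier. Discard the list if its load exceeds $K$.

Return the retained list with the largest value $J$.

The empty sketch yields the empty list, so some list is always retained. If there are no small certifiers, step 1 is vacuous. Otherwise the feasible set is a rational simplex, $Q$ can be evaluated to any precision in polynomial time, and its Lipschitz constant on the simplex has polynomial bit length. The ellipsoid method therefore performs step 1 in polynomial time (Grötschel et al., 1988). Step 2 can be sampled within total variation distance $\xi/2$. These two approximations cost at most $\xi$ in value together, and we analyze exact sampling below.

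## B PROOFS OF THE RESULTS OF SECTION 2

### B.1 Every fine list has a good sketch

**Lemma 8.** *If $\varphi$ is $(K,L,\delta)$-fine, then some sketch has a feasible $y$ with $Q(y)\ge J^\eta(\varphi)-\xi-16\delta/\theta^2$.*

*Proof.* Multiply the intensities of $\varphi$ by $1-\xi$ and call the result $\varphi'$. By Lemma 7 this loses at most $\xi$. The diluted calls of $\varphi'$ have total load at most $(1-\xi)\rho$.

*A random sketch.* The whole calls divide the diluted calls into at most $L+1$ runs. Cut each run into consecutive blocks of load $\delta$, except that its last block may be lighter. Splitting a diluted call in two does not change its behavior. There are at most $2L+1+K/\delta$ blocks and whole calls in all.

Let $y_{ja}$ be the total intensity of $a$ in block $j$. Label each whole call to $a$ by $\mathrm{whole}(a)$. Independently for each block $j$, choose the label $\mathrm{block}(a)$ with probability $y_{ja}s_a/\delta$, and $\mathrm{block}(\varnothing)$ with the remaining probability.

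Every outcome is a sketch with the same $\rho$, and $y$ is feasible for it. The numbers $z_j$ and $P_j$ do not depend on the random labels. They are the cumulative costs and the survival probabilities of $\varphi'$.

*The prediction error.* Fix $x$. At a block stage, $d_j\in[0,\delta]$ has mean $\mu_j$, and hence variance at most $\delta\mu_j$. At a whole stage $d_j=\mu_j$. So $Y_j\triangleq Z_j-z_j$ is a martingale with independent increments.

Let $\tau$ be the first $j$ with $Z_j>1$, or $T$ if there is none. The event $\{j\le\tau\}$ is determined by the stages before $j$. Therefore
$$\mathbb E[Y_\tau^2]=\sum_{\text{blocks }j}\Pr[j\le\tau]\operatorname{Var}(d_j)\le\delta\,\mathbb E\Big[\sum_{\text{blocks }j\le\tau}d_j\Big]\le\delta(1+\delta)\le2\delta.$$
Put $\Delta\triangleq\max_{0\le j\le\tau}|Y_j|$. Doob's $L^2$ inequality gives $\mathbb E[\Delta^2]\le8\delta$. Since $Z_j$ is nondecreasing, $Z_j\le1$ implies $j\le\tau$. Hence $D_x(y)\le\Delta$.

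*The payoff.* Suppose first that $\Delta\le\theta$. Then
$$z_j\le1-\theta\quad\Longrightarrow\quad Z_j\le z_j+\theta.\tag{4}$$
Indeed, $j>\tau$ would give $z_j\ge z_\tau\ge Z_\tau-\theta>1-\theta$. So $j\le\tau$, and the bound on $\Delta$ applies.

Consider a run of $\varphi'$ on $x$ that ends with spend $z$. Let $j$ be the stage of its acceptance, or $T$ if there is none. Then $z_j\le z+\delta\le z+\theta$.

- If $z+\eta>1$, the run pays zero.
- Otherwise $z_j\le1-3\theta$, and (4) gives $Z_j+2\theta\le z+4\theta=z+\eta$.

In either case the run pays at most $G_j$ if it accepts and at most $G_{T+1}$ if it does not. Thus $A_x(y)\ge J_x^\eta(\varphi')$.

If instead $\Delta>\theta$, then $A_x(y)\ge0\ge J_x^\eta(\varphi')-w_x\Delta^2/\theta^2$. So for every outcome of the labels,
$$Q_x(y)\ge J_x^\eta(\varphi')-2w_x\Delta^2/\theta^2.$$
Averaging over labels and requests shows that $Q(y)$ has mean at least $J^\eta(\varphi')-16\delta/\theta^2$. Some sketch attains at least this mean. □

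### B.2 Rounding preserves the program's value

**Lemma 9.** *For any sketch and feasible $y$, the sequence produced in step 2 has expected value at least $Q(y)-2\delta/\theta^2$. Its load exceeds $K$ with probability at most $\delta/\xi^2$. Both statements remain true after repetitions are removed.*

*Proof.* Fix $x$. We show that its expected payoff is at least $Q_x(y)-2\delta w_x/\theta^2$. If $D_x(y)>\theta$, then $Q_x(y)\le0$ and there is nothing to prove. Assume $D_x(y)\le\theta$.

Let $\ell$ be the last index with $Z_\ell\le1$. Let $S_j$ be the total cost on $x$ of all certifiers placed in the first $j$ stages. Since $1-e^{-y}\le y$,
$$\mathbb E[S_j]\le z_j\le Z_j+\theta\qquad\text{for }j\le\ell.$$
Small certifiers cost at most $\delta$, so
$$\operatorname{Var}(S_\ell)\le\sum_{\text{blocks }j\le\ell}\ \sum_a y_{ja}c_a(x)^2\le\delta z_\ell\le2\delta.$$
By Kolmogorov's maximal inequality, the event
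$$E\triangleq\{S_j\le Z_j+2\theta\text{ for all }j\le\ell\}$$
fails with probability at most $2\delta/\theta^2$.

Let $j^*$ be the first stage containing a certifier that accepts $x$, with $j^*=T+1$ if there is none. By the choice of inclusion probabilities, $\Pr[j^*>j]=P_j$. Hence $\mathbb E[G_{j^*}]=A_x(y)$.

On $E$ the payoff is at least $G_{j^*}$. If $\min\{j^*,T\}\le\ell$, this follows from the monotonicity of $g_x$ and $h_x$. Otherwise $G_{j^*}=0$. The payoff is therefore always at least $G_{j^*}-w_x\mathbf 1\{E\text{ fails}\}$. This bound is pointwise, so no independence between $E$ and $j^*$ is needed. Taking expectations and averaging over $x$ proves the first statement.

If $\rho=0$, no certifier is small and the load is $K$. Otherwise the load of the block stages has mean at most $(1-\xi)\rho$, and variance at most $\sum_{j,a} y_{ja}s_a^2\le\delta\rho^2$. By Chebyshev's inequality it exceeds $\rho$ with probability at most $\delta/\xi^2$.

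A repeated occurrence of a certifier is never the first acceptance. Removing it cannot raise a spend or the load. □

### B.3 Proof of Theorem 1 (ordering)

There are $(2m+1)^{O(L+K/\delta)}$ sketches, which gives the running time.

Apply Lemma 9 to the solution computed for the sketch of Lemma 8. Since $0\le J\le1$, discarding an overloaded list loses at most $\delta/\xi^2$ in expectation. With the numerical error of Appendix A.3,
$$\mathbb E[J(\hat\sigma)]\ge J^\eta(\varphi)-2\xi-\frac{18\delta}{\theta^2}-\frac{\delta}{\xi^2}.$$
The bound on $\delta$ gives $18\delta/\theta^2=288\delta/\eta^2\le\xi$ and $\delta/\xi^2=16\delta/\varepsilon^2\le\xi$. The total loss is at most $4\xi=\varepsilon$.

Finally, a list of load at most $K$ with at most $L$ certifiers is produced exactly by the sketch consisting of its whole calls. It is therefore among the lists compared. □

### B.4 Proof of Corollary 2 (every list)

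Put
$$\delta\triangleq(\varepsilon/2)^3\eta^2/1200,\qquad n\triangleq\lceil2/\varepsilon\rceil,\qquad q\triangleq\lceil K/\delta\rceil,\qquad L\triangleq nq.$$
Apply Theorem 1 with load $rK$ and error $\varepsilon/2$. The exponent is $O(K)$. It suffices to find, for each $\sigma$, an $(rK,L,\delta)$-fine diluted list with $J^\eta\ge W-\varepsilon/2$, where
$$W\triangleq(1-e^{-r})J_r^\eta(\sigma)+e^{-r}H_r^\eta(\sigma).$$

If $\sigma$ has at most $L$ certifiers, it is itself fine, and $J^\eta(\sigma)\ge J_r^\eta(\sigma)\ge H_r^\eta(\sigma)$.

Otherwise keep the $L$ certifiers of largest share whole, and replace each other certifier $a$, in its position, by $(a,r)$. The resulting diluted list $\varphi$ has load at most $rK$. Its cumulative cost after each call is at most $r$ times that of $\sigma$. Because $g_x\ge h_x$, every run of $\varphi$ on $x$ pays at least $h_x(r\bar z_\sigma(x)+\eta)$.

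If $\sigma$ accepts $x$, then with probability at least $1-e^{-r}$ the list $\varphi$ accepts during the same call, and it then pays at least $g_x(rz_\sigma(x)+\eta)$. If $\sigma$ does not accept $x$, that request contributes the same payoff to $J_r^\eta$ and $H_r^\eta$. Hence $J^\eta(\varphi)\ge W$.

Divide the whole calls into $n$ groups of $q$. By Lemma 7(b), deleting some group loses at most $1/n\le\varepsilon/2$. Let $s$ be the least share among the original $L$ whole calls. Then $s\le K/q\le\delta$. After the deletion $\rho\ge qs$, so also $s\le\rho/q\le\delta\rho$. Every diluted certifier has share at most $s$, so the remaining diluted list is fine. □

## C PROOFS OF THE RESULTS OF SECTIONS 3 AND 4

### C.1 Proof of Theorem 3 (every gap is hard)

We use the following form of Feige's theorem.

**Fact (Ezra et al., 2024, Proposition 3.2).** *For every $M>1$ and $\zeta\in(0,1/e)$, given $(U,\mathcal F,k)$, it is NP-hard to distinguish these cases:*

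- *Yes: some $k$ members of $\mathcal F$ cover $U$.*
- *No: for every $\beta\le M$, any $\beta k$ members cover at most a $1-e^{-\beta}+\zeta$ fraction of $U$.*

Choose $\zeta$ with $m\zeta\le\varepsilon$, and take $M=\ln(1/\zeta)$. The bound in the No case then holds for every $\beta$, since it exceeds $1$ when $\beta>M$.

A disjoint union of $n$ copies of the set system, with parameter $nk$, preserves both cases. For the No case this follows from the concavity of $1-e^{-\beta}$. So $k$ can be made larger than any constant.

Let $I'$ be the lift by this set system. It has polynomial size because $I$, and hence $|\mathcal D|$, is fixed.

*Yes case.* Given a list of $I$, replace each $a\in\mathcal D$ by the $k$ consecutive certifiers $a_S$ of a cover. The load and the total cost on each request are unchanged. The new list accepts $(x,\omega)$ exactly when the old list accepts $x$, and at no greater spend. Its value is therefore at least as large.

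*No case.* Let $\sigma'$ be a list of $I'$ with $T$ calls. Replace each $a_S$ by the diluted call $(a,1/k)$ and keep the other calls whole. This gives a diluted list $\varphi$ of $I$ with the same load, of the kind counted by $F_K(I,\mathcal D)$.

Fix $x$. The cumulative cost $z_j$ of the first $j$ calls is the same in both lists and does not depend on $\omega$. Let $P_j'$ and $P_j$ be the probabilities of no acceptance in the first $j$ calls of $\sigma'$ and $\varphi$, respectively.

If one of those calls is to a certifier outside $\mathcal D$ that accepts $x$, both probabilities are zero. Otherwise, let $\beta_ak$ be the number of pieces of $a$ among those calls. The coordinates of $\omega$ are independent, so
$$P_j'\ \ge\prod_{a\in\mathcal D:\,v_a(x)=1}\big(e^{-\beta_a}-\zeta\big)_+\ \ge\prod_{a\in\mathcal D:\,v_a(x)=1}e^{-\beta_a}-m\zeta\ =\ P_j-m\zeta.$$

Put $G_j=g_x(z_j)$ and $G_{T+1}=h_x(z_T)$. The differences $G_j-G_{j+1}$ are nonnegative and sum to at most $w_x$. By (1), the payoff of $\sigma'$, averaged over $\omega$, is at most
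$$G_1-\sum_{j=1}^TP_j(G_j-G_{j+1})+m\zeta w_x.$$
Without its last term, this is the payoff of $\varphi$ when every acceptance is delayed to the end of its call. That payoff is at most $J_x^0(\varphi)$. Averaging over $x$ gives $J(\sigma')\le J(\varphi)+\varepsilon$. □

### C.2 Proof of Corollary 4 (threshold)

*Algorithm.* Take $\delta=\varepsilon^3\eta^2/1200$ and $\mathcal D=\{a:s_a\le\delta\eta\}$. A diluted list counted by $F^\eta_{K-\eta}(I,\mathcal D)$ has at most $L=\lceil K/(\delta\eta)\rceil$ whole calls, and it has $\rho\ge\eta$. It is therefore $(K,L,\delta)$-fine. Theorem 1 gives expected value at least
$$F^\eta_{K-\eta}(I,\mathcal D)-\varepsilon\ \ge\ V^\eta(K-\eta)-\varepsilon.$$

*Hardness.* Choose $(I,\mathcal D)$ in the definition of $V^0(K)$ with $F_K(I,\mathcal D)\le V^0(K)+\varepsilon/3$. Apply Theorem 3 with error $\varepsilon/3$.

In the Yes case the lift belongs to $\mathcal C$ and has $\mathrm{OPT}_{K_0}\ge v$. Since $J\le1$, an algorithm with expected value at least $V^0(K)+\varepsilon$ finds a list of value above $V^0(K)+2\varepsilon/3$ with probability at least $\varepsilon/3$. In the No case no such list of load at most $K$ exists. Values and loads can be computed exactly, so the algorithm would place SAT in RP.

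For savings, $V^\eta\ge V^0-\eta$. Letting $\eta\to0$ proves the last statement. □

### C.3 Proof of Theorem 5 (cost curve)

The bounds below are continuous in their parameters, so irrational constants may be replaced by nearby rationals.

*Part (i).* Let $\gamma_x\in[0,1]$ be the fraction of the budget that $\sigma$ uses on $x$. It equals $\min\{1,z\}$ after an acceptance and $\min\{1,z+p(x)\}$ otherwise, where $z=z_\sigma(x)$. Because $r\ge1$, the payoff at spend $rz+\eta$ is at least $w_x(1-r\gamma_x-\eta)$ in both cases.

Thus $J_r^\eta(\sigma)\ge1-r\gamma-\eta$, and $H_r^\eta(\sigma)\ge0$. Corollary 2, with margin and error at most $\varepsilon/2$, gives expected savings at least $(1-e^{-r})(1-r\gamma)-\varepsilon$.

*Part (ii).* First let $\gamma\le1/e$, and write $f(r)\triangleq1-e^{-r}$. The derivative computed in Section 4 shows that the maximum of $f(r)(1-\gamma r)$ over all $r\ge0$ is attained at some $r\ge1$. Hence
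$$f(b)(1-\gamma b)_+\le1-\Phi(\gamma)\qquad\text{for all }b\ge0.\tag{5}$$

*The base instance.* Fix $M,R\ge1$, $\lambda\in(0,1)$ and an integer $N$, to be chosen later. There are $N$ equally likely requests with $B\equiv1$ and $p\equiv1$, so a run without an acceptance saves nothing. Certifier $j\in\{1,\dots,N\}$ has share $M$, accepts only request $j$, and costs
$$c_j(i)=\begin{cases}\gamma\lambda(1-\lambda)^{i-1-j},&j<i,\\ 0,&j=i,\\ M,&j>i.\end{cases}$$
The list $(1,\dots,N)$ has load $K\triangleq NM$ and spends at most $\gamma$ on every request. Let $\mathcal D$ contain all certifiers. We bound the savings of an arbitrary list $\varphi$ of diluted calls.

*One intensity per certifier.* Let $y_j(t)$ be the intensity that $\varphi$ has given to certifier $j$ by time $t$. It is continuous and nondecreasing. For $0\le i\le N$, let $t_i$ be the first time at which $\sum_{j>i}y_j(t)=1/M$, or the end of the list if there is no such time. Then $t_0\le t_1\le\dots\le t_N$. Put
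$$r_i\triangleq\min\{R,y_i(t_i)\},\qquad b_i\triangleq\sum_{j<i}\lambda(1-\lambda)^{i-1-j}r_j.$$
These satisfy $b_1=0$, $b_{i+1}=b_i+\lambda(r_i-b_i)$ and $0\le b_i\le R$.

Request $i$ can be accepted in three periods.

- By time $t_{i-1}$. This has probability at most $y_i(t_{i-1})\le1/M$.
- After time $t_i$. The certifiers $j>i$ have then spent the entire budget, so nothing is saved.
- In $(t_{i-1},t_i]$. This has probability at most $f(y_i(t_i))\le f(r_i)+e^{-R}$. Each certifier $j<i$ has already received intensity at least $y_j(t_j)\ge r_j$, so the spend is at least $\gamma b_i$.

Consequently,
$$J(\varphi)\le\frac1N\sum_{i=1}^Nf(r_i)(1-\gamma b_i)_++e^{-R}+\frac1M.\tag{6}$$

*A potential function.* Define
$$\Psi(b)\triangleq\int_0^be^{-t}(1-\gamma t)_+\,dt.$$
Then $0\le\Psi\le1$, and $\Psi'$ is $2$-Lipschitz on $[0,\infty)$. Since $|b_{i+1}-b_i|\le\lambda R$,
$$\Psi(b_{i+1})-\Psi(b_i)\ge\lambda\Psi'(b_i)(r_i-b_i)-\lambda^2R^2.$$
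Concavity of $f$ gives $f(r_i)\le f(b_i)+e^{-b_i}(r_i-b_i)$. Multiply this by $(1-\gamma b_i)_+$, and use (5) and the preceding inequality:
$$f(r_i)(1-\gamma b_i)_+\le1-\Phi(\gamma)+\frac{\Psi(b_{i+1})-\Psi(b_i)}{\lambda}+\lambda R^2.$$
The potential terms telescope, so (6) becomes
$$J(\varphi)\le1-\Phi(\gamma)+\frac1{\lambda N}+\lambda R^2+e^{-R}+\frac1M.$$
Choose $M$ and $R$ large, then $\lambda$ small, then $N$ large, so that the four error terms total at most $\varepsilon/2$. Then
$$\mathrm{OPT}_K(I)\ge1-\gamma,\qquad F_\infty(I,\mathcal D)\le1-\Phi(\gamma)+\varepsilon/2.\tag{7}$$

*The case $\gamma>1/e$.* Build the instance for $1/e$ and give its requests total probability $\pi=(1-\gamma)/(1-1/e)$. Put the remaining probability on one request with $B=p=1$, on which every certifier costs nothing and is rejected. That request saves nothing under any list.

The list $(1,\dots,N)$ saves at least $\pi(1-1/e)=1-\gamma$. Every list of diluted calls saves at most $\pi(1-1/e)^2+\varepsilon/2=1-\Phi(\gamma)+\varepsilon/2$. So (7) holds again.

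*Conclusion.* Theorem 3, applied to (7) with error $\varepsilon/2$, gives the stated gap. Every certifier of the lift has share $M/k$, which can be made arbitrarily small.

For the skipping rule, give every certifier the cap $M/k$. Once one is skipped, so are all later ones, and the large model consumes the remainder. Skipping therefore saves no more than our rule, and the No case is preserved. In the Yes case the spend stays at most $\gamma$, so nothing is skipped when $M/k\le1-\gamma$. □

### C.4 Proof of Proposition 6 (load and margin)

*Part (i).* The PCP theorem (Arora et al., 1998) and the reduction of Feige et al. (1996) give a constant $c>0$ with the following property. Given a graph on $n$ vertices and an integer $W\ge cn$, it is NP-hard to distinguish independence number at least $W$ from independence number at most $W/2$.

We encode independent sets in a manner similar to Aouad et al. (2018). Each vertex is both a request and a certifier of share $1$. Requests are equally likely, $K=n$, and the large model is always wrong. Certifier $a$ accepts only request $a$, at cost $1/2$. It costs $1$ on the neighbors of $a$ and nothing elsewhere.

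Listing an independent set of size $W$ gives accuracy $W/n$ with margin $1/2$. Conversely, the requests answered correctly by any list form an independent set, because the later of two listed neighbors has spend at least $3/2$.

With $\varepsilon=c/10$, the guarantee of Corollary 2 would give expected accuracy at least
$$(1-1/e)\frac Wn-\frac c{10}\ \ge\ \frac W{2n}+0.03c$$
in the first case. It would thus produce an independent set larger than $W/2$ with constant probability, and none exists in the second case. This proves the first claim.

Randomized Gap-ETH (Dinur, 2016) asserts that, for some $\beta>0$, no randomized $2^{o(N)}$-time algorithm distinguishes satisfiable 3-CNF formulas with $N$ clauses from those in which every assignment violates a $\beta$ fraction. Checking the clauses along a constant-length walk in a constant-degree expander gives a constant-query test with $O(N)$ random choices, perfect completeness and soundness $1/2$ (Ajtai et al., 1987). The graph of Feige et al. for this test has $n=O(N)$ vertices. Hence $K=O(N)$, which proves the second claim.

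*Part (ii).* Take one certifier $a$ with share and cost $\delta$, and two equally likely requests. It accepts the first, on which $u=0$. It is rejected on the second, where $u=1$ and $p=1-\delta/2$.

Both ordinary lists have accuracy $1/2$. The single diluted call $(a,1/2)$ is $(1,0,\delta)$-fine, and its accuracy at margin zero is $\frac12+\frac12(1-e^{-1/2})>0.69$. □
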